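# Schrödinger Mechanisms: A Short Proof of Optimality for Small Sensitivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alghamdi, Asoodeh, Calmon, Gomez, Kosut and Sankar determined the best additive noise for differential privacy under many compositions and small sensitivity. Its density is the squared ground state of a Schrödinger operator whose potential is a multiple of the cost function. We give a short, self-contained proof of their theorem by evaluating one classical identity at three densities. At the optimizer, the identity shows that the cost and the Fisher information are finite. At a competitor, it gives minimality and uniqueness. At a translate of the optimizer, it gives the regularity that links Fisher information to privacy. No tail estimate for the ground state is needed, and the nine original conditions on the cost reduce to three.**

## I. Introduction

A standard way to answer a real-valued query with differential privacy (DP) [1] is to add independent noise. The noise density $q$ should leak as little as possible while meeting an accuracy requirement $\mathbb E_q[c]\le C$, where $c$ is a cost function. When many queries of sensitivity $s$ are answered, the privacy budget spent per query approaches

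$$K_q(s):=\sup_{|a|\le s}D(q\,\|\,T_aq), \tag{1}$$

where $D$ is the KL-divergence and $(T_aq)(x):=q(x-a)$. For sufficiently regular $q$, small shifts are governed by the Fisher information $I(q)$:

$$\lim_{a\to0}\frac{D(q\,\|\,T_aq)}{a^2}=\frac{I(q)}2. \tag{2}$$

Alghamdi et al. [2, Theorem 3] proved that the optimal density as $s\to0^+$ is $p=y^2$, where $y$ is the positive normalized solution of $y''=(\theta c-E)y$. Most of their proof goes into showing that $p$ is the only minimizer of $I$ under the cost constraint, and that $p$ is regular enough for the two limits above to hold. Both steps rely on pointwise control of $y$ and $y'/y$ at infinity.

We obtain both from the identity

$$J(q\,\|\,p)=I(q)-I(p)+4\theta\big(\mathbb E_q[c]-\mathbb E_p[c]\big), \tag{3}$$

where $J\ge0$ is the relative Fisher information. Minimality is immediate from (3). For regularity, let $q$ be a translate of $p$. The two Fisher informations cancel, so the mean-square change in $p'/p$ under a shift equals $4\theta$ times the change in expected cost. This fact replaces all of the tail analysis.

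### A. Related Work and Contributions

The main theorem, and its reduction from DP to KL-divergence to Fisher information, are due to [2]. That paper contains the only earlier proof we know of. The law of large numbers motivates the objective (1) in [3], and finer composition asymptotics appear in [4]. Fisher information minimization was linked to the Schrödinger equation well before [2]; see [5, Section 4.5], and [6] for absolute-moment constraints.

Identity (3) is not new. It is the ground-state representation, which goes back to Jacobi (see [7] and [8, Eq. (2.2)]), written in terms of densities. The same completion of the square occurs in [2, Eq. (59)]. With boundary terms assumed to vanish, it also occurs in score matching [9] and in [10, Section 3]. Comparing a solution with its translates is familiar from the difference-quotient method in elliptic regularity [11, Section 6.3].

Our contribution is to make this identity do nearly all the work:

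1) We prove it, with a standard cutoff, in a form that allows infinite values and densities with zeros. No integrability then has to be checked in advance.
2) We apply it to translates of $p$ to obtain (2) and the variance bound needed for composition. This is the main simplification.
3) We thereby cover a larger class of costs.

The proofs use only textbook analysis and probability, and no result of [2]. Appendix A compares the two arguments.

### B. Notation and Assumptions

Probability density functions (PDFs) on $\mathbb R$ that agree a.e. are identified. We write $\mathbb E_q[f]:=\int fq$ and $\|f\|_q:=\mathbb E_q[f^2]^{1/2}\in[0,\infty]$.

The *score* of a locally absolutely continuous PDF $q$ is $\psi_q:=q'/q$ on $\{q>0\}$, and $\psi_q:=0$ elsewhere. Every zero of $q$ is a minimum, so $q'=\psi_q q$ a.e. For such $q$, and for a positive $C^1$ PDF $p$, set

$$I(q):=\|\psi_q\|_q^2,\qquad J(q\,\|\,p):=\|\psi_q-\psi_p\|_q^2 .$$

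For all other $q$, set $I(q):=\infty$. Since $\int|q'|\le I(q)^{1/2}$, requiring global absolute continuity, as in [2], defines the same $I$.

Let $\mathrm V(q\,\|\,T_aq)$ be the variance of $\log\big(q(X)/q(X-a)\big)$ for $X\sim q$. As in [2], $\mathcal F$ is the class of PDFs $q$ that satisfy (2) and for which $D(q\,\|\,T_aq)$ and $\mathrm V(q\,\|\,T_aq)$ are bounded for $a$ near $0$. We allow the limit in (2) to be infinite.

**Assumption 1.** *The cost $c:\mathbb R\to[0,\infty)$ has the following properties.*

1) Continuity: *$c$ is continuous.*
2) Confinement: *$c(x)\to\infty$ as $|x|\to\infty$.*
3) Shift bound: *for some $B<\infty$, we have $c(x-t)\le B(1+c(x))$ whenever $x\in\mathbb R$ and $|t|\le1$.*

This assumption is in force throughout. It follows from items 1, 2, 4, 5 and the additive half of item 9 of [2, Assumption 1], so every cost treated there is covered. It also admits asymmetric and non-monotone costs, as well as $c(x)=e^{|x|}-1$.

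## II. From Composition to Fisher Information

Suppose that $n$ queries of sensitivity $s$ are answered with independent noise of PDF $q$. The best privacy parameters of the composition are

$$\delta_{q^{\otimes n},s}(\varepsilon):=\sup_{|a_1|,\dots,|a_n|\le s}\ \sup_{A}\int_A\Big(\prod_{j=1}^nq(x_j)-e^\varepsilon\prod_{j=1}^nq(x_j-a_j)\Big)\,dx, \tag{4}$$

where $A$ ranges over the Borel subsets of $\mathbb R^n$, and

$$\varepsilon_{q^{\otimes n},s}(\delta):=\inf\{\varepsilon\ge0:\delta_{q^{\otimes n},s}(\varepsilon)\le\delta\}. \tag{5}$$

The following limit is stated in [2, Theorem 1] for $\delta<1/2$.

**Theorem 1.** *Let $q$ be a PDF and $s>0$. Suppose that $D(q\,\|\,T_aq)$ is finite for each $|a|\le s$ and that $\sup_{|a|\le s}\mathrm V(q\,\|\,T_aq)<\infty$. Then, for every $\delta\in(0,1)$,*

$$\lim_{n\to\infty}\frac{\varepsilon_{q^{\otimes n},s}(\delta)}n=K_q(s). \tag{6}$$

We use the notion of optimality from [2, Definition 1], with the range of $\delta$ enlarged from $(0,1/2)$ to $(0,1)$.

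**Definition 1.** A PDF $p\in\mathcal F$ with $\mathbb E_p[c]\le C$ is *optimal in the small-sensitivity regime* for $(c,C)$ if each $q\in\mathcal F\setminus\{p\}$ with $\mathbb E_q[c]\le C$ admits an $s(q)>0$ such that

$$\sup_{0<\delta<1}\ \lim_{n\to\infty}\frac{\varepsilon_{p^{\otimes n},s}(\delta)}{\varepsilon_{q^{\otimes n},s}(\delta)}<1\qquad\text{for all }0<s<s(q). \tag{7}$$

**Corollary 1.** *If $p,q\in\mathcal F$ and $I(p)<I(q)$, then (7) holds for some $s(q)>0$.*

It therefore suffices to find a strict minimizer of $I$ under the cost constraint and to show that it lies in $\mathcal F$.

## III. From the Ground-State Identity to Optimality

### A. The Ground State and Its Identity

Fix $\theta>0$. The following standard fact serves only to make the mechanism well defined.

**Lemma 1.** *There is exactly one pair $(y,E)$, with $y\in C^2(\mathbb R)$ and $E\in\mathbb R$, such that*

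$$y''=(\theta c-E)y,\qquad y>0,\qquad \int y^2=1. \tag{8}$$

From now on, put

$$p:=y^2,\qquad \psi:=\psi_p=2y'/y,\qquad C:=\mathbb E_p[c].$$

**Proposition 1.** *Every locally absolutely continuous PDF $q$ satisfies*

$$J(q\,\|\,p)+4E=I(q)+4\theta\,\mathbb E_q[c], \tag{9}$$

*where the two sides may equal $+\infty$. Moreover, $J(q\,\|\,p)=0$ only if $q=p$.*

### B. Three Uses of the Identity

First, take $q=p$ in (9). This gives

$$I(p)+4\theta C=4E. \tag{10}$$

In particular, $I(p)$ and $C$ are finite. Substituting (10) into (9) proves (3).

Second, take $q$ to be a competitor. This recovers [2, Theorem 2].

**Theorem 2.** *Every PDF $q\ne p$ with $\mathbb E_q[c]\le C$ has $I(q)>I(p)$.*

Third, let $X\sim p$ and take $q(x)=p(x+t)$, the PDF of $X-t$. Then $I(q)=I(p)$ and $\psi_q(x)=\psi(x+t)$, so (3) becomes

$$\mathbb E\big[(\psi(X)-\psi(X-t))^2\big]=4\theta\,\mathbb E\big[c(X-t)-c(X)\big]. \tag{11}$$

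The right side tends to zero with $t$, and this yields the regularity of $p$.

**Proposition 2.** *The PDF $p$ belongs to $\mathcal F$.*

### C. Optimality of the Schrödinger Mechanism

**Definition 2** ([2, Definition 3])**.** The *Schrödinger mechanism* with cost $c$ and parameter $\theta$ adds independent noise with PDF $p=y^2$, where $y$ is given by (8).

We can now prove the main theorem of [2].

**Theorem 3.** *For every cost $c$ satisfying Assumption 1 and every $\theta>0$, the Schrödinger mechanism has finite cost $C=\mathbb E_p[c]$ and is optimal in the small-sensitivity regime for $(c,C)$.*

*Proof.* The cost is finite by (10), and $p\in\mathcal F$ by Proposition 2. If $q\in\mathcal F\setminus\{p\}$ has $\mathbb E_q[c]\le C$, then $I(p)<I(q)$ by Theorem 2. Corollary 1 gives (7). ∎

## IV. From the General Theorem to Two Explicit Mechanisms

By Lemma 1, any positive square-integrable solution of the equation in (8) identifies the mechanism. This recovers the two examples of [2, Section IV].

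### A. Quadratic cost

**Proposition 3.** *For $c(x)=x^2$ and any $C>0$, the centered Gaussian PDF of variance $C$ is optimal in the small-sensitivity regime.*

### B. Absolute-value cost

The Airy function satisfies $\mathsf{Ai}''(z)=z\,\mathsf{Ai}(z)$, and both $\mathsf{Ai}$ and $\mathsf{Ai}'$ decay faster than exponentially at $+\infty$. The largest zero $b$ of $\mathsf{Ai}'$ is negative, and $\mathsf{Ai}>0$ on $[b,\infty)$ [12, Chapter 9].

**Proposition 4.** *For $c(x)=|x|$ and any $C>0$, the PDF proportional to $\mathsf{Ai}\big(b+\tfrac{2|b|}{3C}|x|\big)^2$ is optimal in the small-sensitivity regime.*

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006, pp. 265–284.

[2] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar, "Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity," in *Proc. IEEE ISIT*, 2023.

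[3] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," in *Proc. IEEE ISIT*, 2022, pp. 1838–1843; arXiv:2207.00420.

[4] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, L. Sankar, and F. Wei, "The saddle-point accountant for differential privacy," arXiv:2208.09595, 2022.

[5] P. J. Huber and E. M. Ronchetti, *Robust Statistics*, 2nd ed. Wiley, 2009.

[6] P. A. Ernst, "Minimizing Fisher information with absolute moment constraints," *Statist. Probab. Lett.*, vol. 129, pp. 167–170, 2017.

[7] R. L. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," arXiv:0803.0503, 2008.

[8] V. Moroz and J. Van Schaftingen, "Nonlocal Hardy type inequalities with optimal constants and remainder terms," arXiv:1208.6447, 2012.

[9] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, vol. 6, pp. 695–709, 2005.

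[10] R. C. Venkatesan and A. Plastino, "Legendre transform structure and extremal properties of the relative Fisher information," arXiv:1312.4359, 2013.

[11] L. C. Evans, *Partial Differential Equations*, 2nd ed. AMS, 2010.

[12] *NIST Digital Library of Mathematical Functions*, https://dlmf.nist.gov/.

[13] F. A. Berezin and M. A. Shubin, *The Schrödinger Equation*. Kluwer, 1991.

[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. AMS, 2001.

## Appendix A: Comparison with the Earlier Proof

| Step | In [2] | Here |
|---|---|---|
| Composition limit | Central limit approximation and Gaussian tail bounds | Chebyshev's inequality and the law of large numbers |
| Finite cost | WKB asymptotics of $y$, cited from [13, Chapter 2, Theorem 4.6] | $q=p$ in (9) |
| Growth of $y'/y$ | Riccati comparison with the WKB asymptotics | Not needed |
| Boundary terms | That growth bound, along chosen sequences | A cutoff |
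| Competitors with zeros | Gaussian smoothing and continuity of the optimal value | No separate case |
| Uniqueness of the minimizer | Cited from [5, Proposition 4.5] | $J=0$ forces $q=p$ |
| $p\in\mathcal F$ | WKB asymptotics, the growth bound, and two differentiations under the integral | (11) and Fubini's theorem |

One could also shorten [2] by citing the variational characterization and nondegeneracy of ground states [14, Chapter 11]. That would give Theorem 2, but it would leave the tail analysis in place for Proposition 2. Identity (11) removes that analysis, together with the hypotheses on $c'$ and $c''$ that it requires.

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $X_1,X_2,\dots$ be i.i.d. with PDF $q$, and put

$$S_n:=\sum_{j=1}^n\log\frac{q(X_j)}{q(X_j-a_j)},\qquad v:=\sup_{|a|\le s}\mathrm V(q\,\|\,T_aq),\qquad K:=K_q(s).$$

The best set $A$ in (4) is the one on which the integrand is positive. Hence the inner supremum equals $\mathbb E[(1-e^{\varepsilon-S_n})^+]$.

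Let $\kappa>K$. For every choice of shifts, $S_n$ has mean at most $nK$ and variance at most $nv$. Chebyshev's inequality gives

$$\mathbb E\big[(1-e^{n\kappa-S_n})^+\big]\le\mathbb P(S_n>n\kappa)\le\frac{v}{n(\kappa-K)^2}.$$

Thus $0\le\varepsilon_{q^{\otimes n},s}(\delta)\le n\kappa$ for large $n$.

Now let $0\le\kappa<K$. Choose $|a|\le s$ with $D(q\,\|\,T_aq)>\kappa$, and set every $a_j=a$. By the strong law, $S_n-n\kappa\to\infty$ almost surely, so $\delta_{q^{\otimes n},s}(n\kappa)\to1$ by bounded convergence. Since (4) is nonincreasing in $\varepsilon$, we get $\varepsilon_{q^{\otimes n},s}(\delta)\ge n\kappa$ for large $n$. ∎

*Proof of Corollary 1.* By (2), $K_p(s)/s^2\to I(p)/2$ and $K_q(s)/s^2\to I(q)/2$ as $s\to0^+$. So for all small $s>0$ we have $K_p(s)<K_q(s)<\infty$, and Theorem 1 applies to both PDFs. The limit in (7) then equals $K_p(s)/K_q(s)$, which is less than $1$ and does not depend on $\delta$. ∎

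## Appendix C: Proof of Lemma 1

*Existence.* We use the usual direct method (cf. [14, Chapter 11]). Let $\mathcal E(w):=\int\big((w')^2+\theta cw^2\big)$. Let $H$ be the Hilbert space of real $w\in H^1(\mathbb R)$ with $\mathcal E(w)<\infty$, with squared norm $\mathcal E(w)+\int w^2$. Set

$$E:=\inf\Big\{\mathcal E(w):w\in H,\ \int w^2=1\Big\}.$$

Since $\mathcal E(|w|)=\mathcal E(w)$, there is a nonnegative minimizing sequence $(w_k)$. A subsequence converges to some $y\ge0$ weakly in $H$ and, by Arzelà–Ascoli, locally uniformly. Confinement and the bound

$$\int_{|x|>R}w_k^2\le\frac{\mathcal E(w_k)}{\theta\inf_{|x|>R}c(x)}\qquad(R\text{ large})$$

give $\int y^2=1$. Weak lower semicontinuity then gives $\mathcal E(y)=E$.

Thus $y$ minimizes the nonnegative form $\mathcal E(w)-E\int w^2$ over $H$, so $y''=(\theta c-E)y$ in distributions. The right side is continuous, so $y\in C^2$. At a zero of $y\ge0$ we would also have $y'=0$, forcing $y\equiv0$ by uniqueness for linear ODEs. Hence $y>0$.

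*Uniqueness.* Appendix D proves Proposition 1, and hence (10), for any solution of (8), without using this lemma. If $(\tilde y,\tilde E)$ is a second solution, then (9) for $y$ and (10) for $\tilde y$ give

$$0\le J(\tilde y^2\,\|\,y^2)=4(\tilde E-E).$$

Exchanging the two solutions shows that $\tilde E=E$. Therefore $J(\tilde y^2\,\|\,y^2)=0$, and $\tilde y=y$. ∎

## Appendix D: Proof of Proposition 1

By (8), the $C^1$ function $\psi=2y'/y$ satisfies

$$2\psi'+\psi^2=4(\theta c-E). \tag{12}$$

For $R>0$, put $\chi(x):=(1-|x|/R)^+$ and $u:=\chi\psi_q+2\chi'$. Since $q'=\psi_qq$ a.e., we have $(\chi^2\psi q)'=(\chi\psi u+\chi^2\psi')q$ a.e. Expanding the square and using (12) gives

$$(u-\chi\psi)^2q+2(\chi^2\psi q)'=u^2q+4(\theta c-E)\chi^2q\qquad\text{a.e.}$$

On each side, the first term is nonnegative and the second is integrable. The function $\chi^2\psi q$ is absolutely continuous with compact support, so its derivative integrates to zero. Therefore

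$$\|\chi(\psi_q-\psi)+2\chi'\|_q^2+4E\,\mathbb E_q[\chi^2]=\|\chi\psi_q+2\chi'\|_q^2+4\theta\,\mathbb E_q[\chi^2c]. \tag{13}$$

Let $R\to\infty$. Then $\chi\uparrow1$ and $\|2\chi'\|_q\le2/R$. By monotone convergence and the triangle inequality, $\|\chi f+2\chi'\|_q\to\|f\|_q$ in $[0,\infty]$ for every measurable $f$. Also $\mathbb E_q[\chi^2]\to1$ and $\mathbb E_q[\chi^2c]\to\mathbb E_q[c]$. So (13) tends to (9).

If $J(q\,\|\,p)=0$, then $q'=\psi q$ a.e. The locally absolutely continuous function $q/p$ then has derivative $(q'-\psi q)/p=0$ a.e., so it is constant. Both $p$ and $q$ integrate to $1$, so $q=p$. ∎

## Appendix E: Proof of Theorem 2

Since $I(p)<\infty$, we may assume that $I(q)<\infty$. Then $q$ is locally absolutely continuous. By (3), the cost constraint, and the last assertion of Proposition 1,

$$I(q)-I(p)\ge J(q\,\|\,p)>0.\qquad∎$$

## Appendix F: Proof of Proposition 2

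Let $X\sim p$ and $W_t:=\psi(X-t)$, so that $\mathbb E[W_0^2]=I(p)<\infty$. For $|t|\le1$, the variable $c(X-t)$ is dominated by $B(1+c(X))$, which is integrable because $C<\infty$. As $c$ is continuous, the right side of (11) is bounded for $|t|\le1$ and tends to $0$ as $t\to0$. Hence

$$M:=\sup_{|t|\le1}\mathbb E[W_t^2]<\infty,\qquad \lim_{t\to0}\mathbb E[W_0W_t]=I(p). \tag{14}$$

For $|a|\le1$, the privacy loss is

$$L_a:=\log\frac{p(X)}{p(X-a)}=\int_0^aW_t\,dt.$$

Cauchy–Schwarz gives $\mathbb E[L_a^2]\le Ma^2$. So its mean $D(p\,\|\,T_ap)$ and its variance $\mathrm V(p\,\|\,T_ap)$ are bounded for $|a|\le1$.

It remains to prove (2). Both $p$ and $p'$ are integrable, so $\int\psi p=\int p'=0$. Thus, for $|t|\le1$,

$$\mathbb E[W_t]=\int\psi(x)\big(p(x+t)-p(x)\big)\,dx=\int_0^t\!\!\int\psi(x)p'(x+r)\,dx\,dr=\int_0^t\mathbb E[W_0W_r]\,dr.$$

Fubini's theorem applies because $\int|\psi(x)p'(x+r)|\,dx=\mathbb E|W_0W_r|\le M$. Integrating in $t$ and using (14), we obtain

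$$D(p\,\|\,T_ap)=\int_0^a\!\!\int_0^t\mathbb E[W_0W_r]\,dr\,dt=\frac{a^2}2I(p)+o(a^2).\qquad∎$$

## Appendix G: Proofs of Section IV

By Theorem 3, it is enough to exhibit a solution of (8) whose square has cost $C$.

For Proposition 3, take $y\propto e^{-x^2/(4C)}$. It solves (8) with $\theta=1/(4C^2)$ and $E=1/(2C)$, and $y^2$ is the centered Gaussian PDF of variance $C$.

For Proposition 4, put $k:=2|b|/(3C)$ and take $y\propto\mathsf{Ai}(b+k|x|)$. This function is positive, and it is $C^2$ because $\mathsf{Ai}'(b)=0$. It solves (8) with $\theta=k^3$ and $E=-bk^2$. The functions $\mathsf{Ai}^2$ and $3z\,\mathsf{Ai}^2$ have the respective antiderivatives

$$z\,\mathsf{Ai}^2-(\mathsf{Ai}')^2\qquad\text{and}\qquad z^2\mathsf{Ai}^2-z(\mathsf{Ai}')^2+\mathsf{Ai}\,\mathsf{Ai}'.$$

Hence $\int_b^\infty z\,\mathsf{Ai}^2\big/\int_b^\infty\mathsf{Ai}^2=b/3$, and the first absolute moment of $y^2$ is $(b/3-b)/k=C$. ∎
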